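# A Reverse Gram–Schmidt Sweep for Recycling Conjugate Gradient Directions That Have Lost Conjugacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Directions saved from a conjugate gradient run with a symmetric positive definite matrix $A$ can be used to make the initial residual of a later system orthogonal to the Krylov subspace of that run. This is normally done by a modified Gram–Schmidt sweep from the first direction to the last. Rounding errors destroy conjugacy, and the order of the sweep then matters. We work in a normwise rounding error model with precision $\varepsilon$, for $m+1$ directions, and assume that $m^2\kappa(A)\varepsilon$ is small. We prove that one sweep from the last direction to the first makes any residual orthogonal to each vector $p(A)s_0$ of the exact Krylov subspace, up to $O(m^2\kappa(A)\varepsilon)$ times a Lipschitz norm of $p$ near the spectrum. No reorthogonalization is needed. In the same model, every other order can fail by an amount independent of $\varepsilon$, and no fixed number of sweeps in the usual order is enough.

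**Key words.** conjugate gradient, Krylov subspace recycling, modified Gram–Schmidt, rounding errors

**AMS subject classifications.** 65F10, 65F25, 65G50

## 1. Introduction

We consider two linear systems

$$Ay=c,\qquad Ax=b,$$

where $A$ is symmetric positive definite of order $N$, and $b$ becomes known only after the first system has been solved. The conjugate gradient method (CG), applied to this first or *seed* system, produces residuals $s_j$ and directions $w_j$. In exact arithmetic, $w_0,\dots,w_m$ form an $A$-orthogonal basis of the Krylov subspace $\mathcal K_m(A,s_0)$.

The algorithms InitCG and AugCG of Erhel and Guyomarc'h [6] save these directions. They start the second system from a residual satisfying

$$r_0\perp \mathcal K_m(A,s_0), \tag{1.1}$$

and the analysis of both algorithms rests on this condition.

**1.1. The question.** Condition (1.1) is obtained from an arbitrary residual $r_{-1}$ by performing the step

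$$\sigma=\frac{(r,w_j)}{(w_j,Aw_j)},\qquad x\leftarrow x+\sigma w_j,\qquad r\leftarrow r-\sigma Aw_j \tag{1.2}$$

once for each $j$. We call this a *sweep*. It is *forward* if $j$ increases, as in [6], and *reverse* if $j$ decreases.

In exact arithmetic all $(m+1)!$ orders give the same result. Computed directions, however, can be far from conjugate and even numerically dependent. Does a sweep through such directions still deliver (1.1), and if so, in which order?

**1.2. Previous work.** Projection of a new right-hand side onto an old Krylov subspace goes back to Parlett [16] and Saad [17]. The forward modified Gram–Schmidt form is due to van der Vorst [21]. It is adopted in [6] as the stable implementation and is tested against classical Gram–Schmidt for a right-hand side close to the first.

Seed methods [4] use each direction as it is generated, so they also sweep forward. Abdel-Rehim, Morgan, and Wilcox [1] observed that rounding errors limit the removal of eigencomponents by seeding. They continue the seed run past convergence and reorthogonalize. Additional orthogonalization is also the remedy in [18], while [11] splits the basis into blocks and projects on them successively.

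Finite precision CG and Lanczos are well understood for their own starting vector. Greenbaum [7] interprets a computed run as an exact run for a larger matrix with clustered eigenvalues. Matrix functions are treated in [5, 10], and local orthogonality in CG in [19].

Two lines of work are closest to ours. Björck and Paige [2, 3] use the columns of a modified Gram–Schmidt QR factorization in reverse order to solve least squares and related problems stably. There, each column has been orthogonalized against all its predecessors. Paige [13, 14, 15] attaches an orthogonal matrix to any sequence of unit vectors, and one block of this matrix is the product of the corresponding projections. He uses it to prove an augmented stability theorem for the Lanczos process and to study convergence to eigenvectors and solutions. Section 3.2 is built on his matrices and on his commutator identity [12].

**1.3. Contribution.** We answer the question in the rounding error model of section 2. The positive results assume that $m^2\kappa(A)\varepsilon$ is below an absolute constant. They assume nothing about global conjugacy.

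The main result, Theorem 3.1, is that the reverse sweep delivers (1.1) for every right-hand side. The error in the direction $p(A)s_0$ is controlled by the sensitivity of $p(A)$ to small changes in $A$. The forward sweep retains the other property of an exact projection, best approximation, with the same kind of error. A forward sweep followed by a reverse sweep retains both.

We deduce a finite precision counterpart of the error bound of [6]. It concerns subspaces of $\mathcal K_n(A,s_0)$ represented by polynomials of moderate size, and it holds for the updated residuals during the first $m-n$ iterations.

We then prove that, in the model, the reverse order is the only order which guarantees (1.1). Moreover, $t$ forward sweeps can leave a relative defect of at least $1/(8\sqrt t)$, for any $t\le\varepsilon^{-2}$. We are not aware of an earlier result on how the order affects this projection.

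Section 2 describes the model and the local relations which survive rounding. Section 3 studies the reverse sweep and section 4 the other orders. Section 5 discusses cost and limitations, section 6 gives an example in IEEE arithmetic, and section 7 concludes.

**1.4. Notation.** We write $(x,y)$ and $\|x\|$ for the Euclidean scalar product and norm, and $B^*$ for the transpose. We put $\langle x,y\rangle=(x,Ay)$, with norm $\|x\|_A$, so that $\|r\|_{A^{-1}}=\|A^{-1}r\|_A$. The adjoint $B^\dagger$ is taken with $\langle\cdot,\cdot\rangle$ on $\mathbb R^N$ and the Euclidean product on spaces of coefficients.

The polynomials of degree at most $m$ form $\mathbb R_m[X]$, and $\mathcal K_m(A,s_0)=\{p(A)s_0:p\in\mathbb R_m[X]\}$. We scale $A$ so that its spectrum lies in $[1/\kappa,1]$, with $\kappa\ge2$. The maximum of $|p|$ on this interval is $\|p\|_\infty$. The set of real numbers within distance $h$ of the spectrum is $\Sigma_h$.

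The letter $C$ denotes absolute constants, and $O(a)$ denotes a quantity of size at most $Ca$. No higher order terms are neglected.

## 2. Background

DEFINITION 2.1. *An $\varepsilon$-run of length $m$ consists of nonzero vectors $s_0,\dots,s_m$ and $w_0=s_0,w_1,\dots,w_m$ such that, for $0\le j<m$,*

$$s_{j+1}=s_j-\gamma_jAw_j+\xi_j,\qquad \|\xi_j\|\le\varepsilon(\|s_j\|+\gamma_j\|w_j\|), \tag{2.1}$$

$$w_{j+1}=s_{j+1}+\delta_{j+1}w_j+\zeta_{j+1},\qquad \|\zeta_{j+1}\|\le\varepsilon(\|s_{j+1}\|+\delta_{j+1}\|w_j\|). \tag{2.2}$$

*Here $\gamma_j$ equals $\|s_j\|^2/(w_j,Aw_j)$ with relative error at most $\kappa\varepsilon$, and $\delta_{j+1}$ equals $\|s_{j+1}\|^2/\|s_j\|^2$ with relative error at most $\varepsilon$.*

*A computed step* (1.2) *replaces $r$ by $r-\sigma Aw_j+\xi$, where*

$$\sigma=(1+\theta)\frac{(r,w_j)+\theta'}{(w_j,Aw_j)},\quad |\theta|\le\kappa\varepsilon,\quad |\theta'|\le\varepsilon\|r\|\|w_j\|,\quad \|\xi\|\le\varepsilon(\|r\|+|\sigma|\|w_j\|).$$

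In sections 2 and 3 we assume that $m\ge1$ and

$$m^2\kappa\varepsilon\le c_0, \tag{2.3}$$

where $c_0$ is a sufficiently small absolute constant. By the standard bounds for dot products and matrix-vector products [9, Chapter 3], floating point arithmetic with unit roundoff $\mathbf u$ then satisfies Definition 2.1 with $\varepsilon=CN^{3/2}\mathbf u$, barring underflow and overflow. Residuals always mean recursively updated residuals.

Define

$$u_j=w_j/\|w_j\|_A,\qquad P_j=I-u_ju_j^\dagger,\qquad G=P_m\cdots P_1P_0 .$$

An exact step (1.2) multiplies the error $g=A^{-1}r$ by the $A$-orthogonal projection $P_j$. Thus the forward sweep applies $G$ and the reverse sweep applies $G^\dagger$.

LEMMA 2.2. *A sequence of at most $2m+2$ computed steps multiplies $g$ by the corresponding product of projections, up to an error of $A$-norm $O(m\kappa\varepsilon\|g\|_A)$.*

*Proof.* Let $\bar\sigma$ be the exact coefficient in one step. We have $|\bar\sigma|\|w_j\|_A\le\|g\|_A$, $\|r\|\le\|g\|_A$, and $\|w_j\|\le\sqrt\kappa\|w_j\|_A$. Hence both $|\sigma-\bar\sigma|\|w_j\|_A$ and $\|\xi\|_{A^{-1}}\le\sqrt\kappa\|\xi\|$ are $O(\kappa\varepsilon\|g\|_A)$. The projections are contractions, so the result follows by summation and (2.3). ∎

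The next lemma collects local properties, of the kind studied in [19], in the form we need. Terms with index $-1$ are zero.

LEMMA 2.3. *For an $\varepsilon$-run there are real numbers $a_j,b_j$ and $\eta\le C\kappa\varepsilon$ such that, for $0\le j<m$,*

$$Au_j=b_{j-1}u_{j-1}+a_ju_j+b_ju_{j+1}+f_j,\qquad\|f_j\|_A\le\eta, \tag{2.4}$$

$$|b_j\langle u_j,u_{j+1}\rangle-b_{j-1}\langle u_{j-1},u_j\rangle|\le\eta, \tag{2.5}$$

$$\|A^{-1}s_{j+1}-P_jA^{-1}s_j\|_A\le Cm\kappa\varepsilon\|s_j\|_{A^{-1}}. \tag{2.6}$$

*Proof.* Set $\delta_0=0$, $\zeta_0=0$, and

$$\rho_j=\|s_j\|,\qquad d_j=\|w_j\|_A^2,\qquad \nu_j=\gamma_j\|w_j\|,\qquad \chi_j=(w_{j+1},Aw_j)/\rho_j^2 .$$

Then $\gamma_jd_j=(1+O(\kappa\varepsilon))\rho_j^2$. We first show that $|\chi_{j-1}|\le1$ implies

$$\chi_j=\chi_{j-1}+O(\kappa\varepsilon). \tag{2.7}$$

Since $\delta_j\|w_{j-1}\|\le\|w_j\|+\rho_j+\|\zeta_j\|$, relation (2.2) gives $\|\zeta_j\|\le C\varepsilon(\rho_j+\|w_j\|)$. It also gives

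$$d_j=(s_j,Aw_j)+(1+O(\varepsilon))\chi_{j-1}\rho_j^2+(\zeta_j,Aw_j). \tag{2.8}$$

As $\|Aw_j\|\le\sqrt{d_j}$, we obtain $d_j\le C\rho_j\sqrt{d_j}+2\rho_j^2+C\varepsilon\sqrt\kappa\,d_j$. Therefore

$$d_j\le C\rho_j^2,\qquad 1/\gamma_j\le C,\qquad \tfrac12\gamma_j\rho_j^2\le\nu_j^2\le2\kappa\gamma_j\rho_j^2 .$$

Now (2.1) gives $\rho_{j+1}^2\le C\gamma_j\rho_j^2$, so $\delta_{j+1}\le C\gamma_j$. Consequently $s_j,s_{j+1},w_j,\gamma_jAw_j$ have Euclidean norm $O(\nu_j)$, and $\xi_j,\zeta_j,\zeta_{j+1}$ have norm $O(\varepsilon\nu_j)$.

Write $\simeq$ for equality up to $O(\kappa\varepsilon\gamma_j\rho_j^2)$, which includes terms $O(\varepsilon\nu_j^2)$. We have $\gamma_jd_j\simeq\rho_j^2$ and $\delta_{j+1}\gamma_jd_j\simeq\rho_{j+1}^2$. Using (2.2), then (2.1) twice, and then (2.8), we get

$$\gamma_j\rho_j^2\chi_j\simeq(s_{j+1},\gamma_jAw_j)+\rho_{j+1}^2\simeq(s_{j+1},s_j)\simeq\rho_j^2-\gamma_j(s_j,Aw_j)\simeq\gamma_j\rho_j^2\chi_{j-1}.$$

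This is (2.7). By induction and (2.3), $|\chi_j|\le1$ and all the estimates above hold for every $j<m$.

Eliminating the residuals from (2.1) yields

$$\gamma_jAw_j=-\delta_jw_{j-1}+(1+\delta_{j+1})w_j-w_{j+1}+\xi_j-\zeta_j+\zeta_{j+1}.$$

Divide by $\gamma_j\sqrt{d_j}$, and put $a_j=(1+\delta_{j+1})/\gamma_j$ and $b_j=-\gamma_j^{-1}\sqrt{d_{j+1}/d_j}$. The last three terms become $O(\sqrt\kappa\,\varepsilon)$. For $j\geq1$ the coefficient of $u_{j-1}$ is

$$b_{j-1}\frac{\delta_j\gamma_{j-1}d_{j-1}}{\gamma_jd_j}=b_{j-1}(1+O(\kappa\varepsilon)),$$

and $b_{j-1}^2\le C\rho_j^2/(\gamma_{j-1}\rho_{j-1}^2)\le C$. This proves (2.4). Since $b_j\langle u_j,u_{j+1}\rangle=-\chi_j+O(\kappa\varepsilon)$, (2.5) follows from (2.7).

Finally, let $\omega_j=(s_j,w_j)/\rho_j^2-1$, so that $\omega_0=0$. Relation (2.1) gives $(s_{j+1},w_j)=\rho_j^2(\omega_j+O(\kappa\varepsilon))$. For $j+1<m$ we have $\|\zeta_{j+1}\|\le C\sqrt\kappa\,\varepsilon\rho_{j+1}$, so (2.2) gives

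$$\omega_{j+1}=(1+O(\varepsilon))\omega_j+O(\kappa\varepsilon).$$

Thus $\gamma_j=(1+O(m\kappa\varepsilon))(s_j,w_j)/d_j$. The one-step estimate in the proof of Lemma 2.2 now gives (2.6). ∎

## 3. RevInitCG algorithm

**3.1. Construction and main result.** We add one loop to InitCG.

ALGORITHM 1. REVINITCG.

```
* w_j, A w_j and (w_j, A w_j), j = 0,...,m, are saved from the seed run;
* Initialization;
choose x_{-1};  r_{-1} = b - A x_{-1};  x = x_{-1};  r = r_{-1};
for j = 0, 1, ..., m   do step (1.2);     * forward sweep (optional);
for j = m, m-1, ..., 0 do step (1.2);     * reverse sweep;
x_0 = x;  r_0 = r;
* Iteration;
apply CG to Ax = b, starting from x_0 and r_0.
```

To measure the sensitivity of $p(A)$, let $p[\lambda,\mu]$ be the divided difference, with $p[\lambda,\lambda]=p'(\lambda)$, and put

$$L_h(p)=\max_{\lambda\in\Sigma_0,\ \mu\in\Sigma_h}\max\{|p(\lambda)|,\,|p[\lambda,\mu]|\},\qquad E_h(p)=\min\Big\{hL_h(p),\ \max_{\Sigma_0}|p|\Big\}.$$

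Both quantities are nondecreasing in $h$.

THEOREM 3.1. *Consider an $\varepsilon$-run satisfying* (2.3). *Let $\Delta=C_0m^2\kappa\varepsilon$, where $C_0$ is a suitable absolute constant. The following hold for every $r_{-1}$ and every $p\in\mathbb R_m[X]$.*

(a) *If $r_0$ is computed by a reverse sweep, whether or not a forward sweep precedes it, then*

$$|(r_0,p(A)s_0)|\le2E_\Delta(p)\,\|s_0\|_A\,\|r_{-1}\|_{A^{-1}}.$$

(b) *If $r_0$ is computed by a forward sweep, whether or not a reverse sweep follows it, then*

$$\|r_0\|_{A^{-1}}\le\|r_{-1}-Ap(A)s_0\|_{A^{-1}}+E_\Delta(p)\|s_0\|_A+\Delta\|r_{-1}\|_{A^{-1}}.$$

The vectors $p(A)s_0$ belong to the exact Krylov subspace of the given matrix, which the computed directions need not span. Part (b) agrees with the good behavior of the forward sweep for a close right-hand side in [6, section 6.1].

Two estimates make the error term explicit. For $p\in\mathbb R_m[X]$ and $0<d\le1$,

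$$E_h(p)\le36m^2h\|p\|_\infty,\qquad E_h(p)\le\frac{4mh}{d}\max_{\Sigma_d}|p|. \tag{3.1}$$

The first is trivial if $h>m^{-2}$. Otherwise, Markov's inequality gives $\|p'\|_\infty\le4m^2\|p\|_\infty$. By the extremal growth of Chebyshev polynomials, extending the interval by $m^{-2}$ at each end multiplies this bound by at most $\cosh\sqrt8<9$.

The second is trivial if $h>d$. Otherwise, bound $p[\lambda,\mu]$ directly when $|\lambda-\mu|\ge d/2$, and by Bernstein's inequality on $[\lambda-d,\lambda+d]$ when $|\lambda-\mu|<d/2$. This estimate allows polynomials that are very large in the gaps of the spectrum.

**3.2. The product of the projections.** Theorem 3.1 follows from a statement about $G$ alone.

PROPOSITION 3.2. *Let $u_0,\dots,u_m$ have unit $A$-norm and satisfy* (2.4) *and* (2.5). *With $h=34m^2\eta$,*

$$\|Gp(A)u_0\|_A\le E_h(p)\qquad\text{for all }p\in\mathbb R_m[X].$$

The matrices $S$ and $Z$ below are those of Paige [13, 14], and $\widehat U$ is the standard isometry associated with a contraction [20]. We claim no novelty for passing to an exact recurrence for a larger matrix, a device which goes back to [7]. What we need from it is (3.6), which relates the larger Krylov subspace to the sweep.

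*Proof.* Operator and Frobenius norms refer to the scalar products of section 1.4.

*Step 1: The sweep.* Let $U=(u_0,\dots,u_m)$ and write $U^\dagger U=I+R+R^*$, with $R$ strictly upper triangular. Put

$$K=(I+R)^{-1},\qquad S=I-K,\qquad Z=UK .$$

Then $Z^\dagger Z=K+K^*-K^*K=I-S^*S$. Hence $\|S\|\le1$, $\|Z\|\le1$, and $\|K\|\le2$.

Let $z_j=P_0\cdots P_{j-1}u_j$. Telescoping gives $P_0\cdots P_{j-1}=I-\sum_{i<j}z_iu_i^\dagger$. Thus $u_j=z_j+\sum_{i<j}z_iR_{ij}$, which means that the $z_j$ are the columns of $Z$. Since $\langle u_j,P_{j-1}\cdots P_0x\rangle=\langle z_j,x\rangle$, Pythagoras' theorem applied at each projection gives

$$\|Gx\|_A^2=\|x\|_A^2-\|Z^\dagger x\|^2. \tag{3.2}$$

*Step 2: Commutators.* Let $J$ be symmetric tridiagonal with diagonal $a_0,\dots,a_{m-1},0$ and off-diagonal $b_0,\dots,b_{m-1}$. For a matrix $B$ with $m+1$ columns, let $|B|$ be the Frobenius norm of its first $m$ columns. If $B'$ is upper triangular, then $|BB'|\le|B|\,\|B'\|$. By (2.4), $|AU-UJ|\le\sqrt m\,\eta$.

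The matrix $M=JR-RJ$ is upper triangular, and $M-M^*=JU^\dagger U-U^\dagger UJ$. Because $A$ is self-adjoint, (2.4) gives

$$M_{ij}=\langle u_i,f_j\rangle-\langle f_i,u_j\rangle\qquad(i<j<m).$$

For $j<m$, the entry $M_{jj}$ is, up to sign, the difference in (2.5). Therefore $|M|\le2m\eta$. The identities

$$JS-SJ=KMK,\qquad AZ-ZJ=(AU-UJ)K-ZMK$$

now give

$$|JS-SJ|\le8m\eta,\qquad|AZ-ZJ|\le6m\eta. \tag{3.3}$$

*Step 3: An exact recurrence.* Let $\widehat U$ have the block rows $Z,ZS,\dots,ZS^m$, and let $\mathcal A_0=\operatorname{diag}(A,\dots,A)$. As $S^{m+1}=0$,

$$\widehat U^\dagger\widehat U=\sum_{t=0}^m(S^t)^*(I-S^*S)S^t=I .$$

Block $t$ of $\mathcal A_0\widehat U-\widehat UJ$ is

$$(AZ-ZJ)S^t+\sum_{l=0}^{t-1}ZS^{t-1-l}(JS-SJ)S^l .$$

For fixed $l$, the factors $ZS^{t-1-l}$ are distinct blocks of $\widehat U$, so together they form a contraction. By (3.3),

$$|\mathcal A_0\widehat U-\widehat UJ|\le6m\sqrt{m+1}\,\eta+8m^2\eta\le17m^2\eta. \tag{3.4}$$

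Let $Y$ and $D$ consist of the first $m$ columns of $\widehat U$ and of $\mathcal A_0\widehat U-\widehat UJ$, respectively. The matrix $Y^\dagger D$ equals $Y^\dagger\mathcal A_0Y$ minus the leading block of $J$, so it is symmetric. Hence

$$\mathcal A=\mathcal A_0-DY^\dagger-YD^\dagger(I-YY^\dagger)$$

is self-adjoint. By (3.4),

$$\|\mathcal A-\mathcal A_0\|_F\le h. \tag{3.5}$$

Also $\mathcal AY=\mathcal A_0Y-D$, so $\mathcal A\widehat U$ and $\widehat UJ$ have the same first $m$ columns.

*Step 4: Conclusion.* Write $\widehat x=(x,0,\dots,0)$. The first column of $\widehat U$ is $\widehat u_0$, because the first column of $S$ is zero. Since $J$ is tridiagonal, $p(\mathcal A)\widehat u_0\in\operatorname{Span}(\widehat U)$ for $p\in\mathbb R_m[X]$. Moreover $\widehat U^\dagger\widehat x=Z^\dagger x$, so (3.2) becomes

$$\|Gx\|_A=\operatorname{dist}\big(\widehat x,\operatorname{Span}(\widehat U)\big). \tag{3.6}$$

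Taking $x=p(A)u_0$, we get

$$\|Gp(A)u_0\|_A\le\|p(\mathcal A_0)-p(\mathcal A)\|_F .$$

Use orthonormal eigenvectors of $\mathcal A_0$ on the left and of $\mathcal A$ on the right. In these bases, the entries of $p(\mathcal A_0)-p(\mathcal A)$ are those of $\mathcal A_0-\mathcal A$ multiplied by $p[\lambda_i,\mu_j]$, where $\lambda_i$ and $\mu_j$ are the respective eigenvalues. By (3.5), $\mu_j\in\Sigma_h$, and the Frobenius norm is at most $hL_h(p)$. The other bound in the definition of $E_h$ holds because $G$ is a contraction. ∎

*Proof of Theorem* 3.1. Put $g_i=A^{-1}r_i$. Choose $C_0$ so that $34m^2\eta\le\Delta$ and the error in Lemma 2.2 is at most $\Delta\|g_{-1}\|_A$. Take $c_0\le1/C_0$, so that $\Delta\le1$.

In case (a), $g_0$ equals $G^\dagger g$ up to this error, where $g$ is $g_{-1}$ or $Gg_{-1}$. Therefore

$$|\langle g_0,p(A)u_0\rangle|\le\Big(\|Gp(A)u_0\|_A+\Delta\max_{\Sigma_0}|p|\Big)\|g_{-1}\|_A\le2E_\Delta(p)\|g_{-1}\|_A .$$

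In case (b), $\|g_0\|_A\le\|Gg_{-1}\|_A+\Delta\|g_{-1}\|_A$, and

$$\|Gg_{-1}\|_A\le\|g_{-1}-p(A)s_0\|_A+E_\Delta(p)\|s_0\|_A .\qquad∎$$

**3.3. Convergence.** We first show that the usual polynomial bound on the removal of an eigencomponent survives rounding.

COROLLARY 3.3. *Let $\lambda$ be a simple eigenvalue with eigenvector $v$, where $\|v\|_A=1$ and $\phi=|\langle u_0,v\rangle|>0$. In the setting of Theorem* 3.1(a), *for every $p\in\mathbb R_m[X]$ with $p(\lambda)=1$,*

$$|(r_0,v)|\le\frac2\phi\Big(\max_{\Sigma_0\setminus\{\lambda\}}|p|+E_\Delta(p)\Big)\|r_{-1}\|_{A^{-1}} .$$

*Proof.* The vector $p(A)u_0-\langle u_0,v\rangle v$ has $A$-norm at most the displayed maximum. Apply Theorem 3.1(a) and $\|g_0\|_A\le2\|g_{-1}\|_A$. ∎

Next we include the rounding errors of the second run. The following estimate is of a familiar type [5, 7, 10]. It follows quickly here because CG is a forward sweep applied to its own residual.

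LEMMA 3.4. *Let $r_0,\dots,r_k$ be the residuals of an $\varepsilon$-run with $k^2\kappa\varepsilon\le c_0$. If $q\in\mathbb R_k[X]$, $q(0)=1$, and $|q|\le1$ on $[0,1]$, then*

$$\|r_k\|_{A^{-1}}\le\|q(A)r_0\|_{A^{-1}}+Ck^6\kappa\varepsilon\|r_0\|_{A^{-1}} .$$

*Proof.* Let $G'$ be the forward product for the first $k$ directions of this run. By (2.6), $\|g_k-G'g_0\|_A\le Ck^2\kappa\varepsilon\|g_0\|_A$.

Write $q=1-Xp$, so that $g_0=q(A)g_0+p(A)r_0$. Markov's inequality on $[0,1]$ gives $\|p\|_\infty\le2k^2$. Proposition 3.2 and (3.1) then give $\|G'p(A)r_0\|_A\le Ck^6\kappa\varepsilon\|r_0\|_A$; for $k=1$ this vector is zero. Finally, $\|r_0\|_A\le\|g_0\|_A$. ∎

The convergence bound of [6, Corollary 4.6] is governed by the nonzero eigenvalues of $H^*AH$, where $H$ projects away from the recycled subspace. We recover the gain at the lower end of the spectrum.

THEOREM 3.5. *Let $n<m$, and let $V$ be a subspace of $\mathcal K_n(A,s_0)$. Suppose that, for some $\Lambda\ge1$, each $v\in V$ can be written as $p(A)u_0$ with $p\in\mathbb R_n[X]$ and $\|p\|_\infty\le\Lambda\|v\|_A$. Let $H$ be the $A$-orthogonal projection onto $V^{\perp_A}$, and let $\mu\in(0,1/2]$ be a lower bound for the nonzero eigenvalues of $H^*AH$.*

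*If the seed run and Algorithm* 1 *obey Definition* 2.1 *and* (2.3), *then for $1\le k\le m-n$,*

$$\|r_k\|_{A^{-1}}\le\left[2\left(\frac{1-\sqrt\mu}{1+\sqrt\mu}\right)^k+Cm^6\kappa\varepsilon\Lambda\right]\|r_{-1}\|_{A^{-1}} .$$

The algorithm does not need to know $V$.

*Proof.* Let $\ell(X)=(1+\mu-2X)/(1-\mu)$, and let $T_j$ be the Chebyshev polynomials. Put $t_j=T_j(\ell(0))$ and $q_j=T_j(\ell)/t_j$. The $t_j$ increase, and $|q_j|\le1$ on $[0,1]$.

Let $y_j=T_j(\ell(A))g_0$. For $v=p(A)u_0\in V$ we have $\langle y_j,v\rangle=t_j\langle g_0,(q_jp)(A)u_0\rangle$. If $j\le k$, then $q_jp$ has degree at most $m$. Theorem 3.1(a) and (3.1) therefore give

$$\|(I-H)y_j\|_A\le t_k\beta,\qquad \beta=Cm^4\kappa\varepsilon\Lambda\|g_{-1}\|_A .$$

Let $B$ be the restriction of $H\ell(A)$ to the range of $H$. Since $H^*AH=AH$ has the same nonzero eigenvalues as $HAH$, the self-adjoint operator $B$ has norm at most one. Also $\|\ell(A)\|\le3$. Thus

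$$Hy_1=BHy_0+\varphi_0,\qquad Hy_{j+1}=2BHy_j-Hy_{j-1}+\varphi_j,\qquad \|\varphi_j\|_A\le6t_k\beta .$$

In $Hy_k$, the term $\varphi_j$ is multiplied by the Chebyshev polynomial of the second kind of degree $k-1-j$ in $B$, whose norm is at most $k$. Hence

$$\|q_k(A)g_0\|_A=\|y_k\|_A/t_k\le\|g_0\|_A/t_k+7k^2\beta .$$

We conclude with Lemma 3.4, the bound $\|g_0\|_A\le(1+\Delta)\|g_{-1}\|_A$, and $1/t_k\le2\big((1-\sqrt\mu)/(1+\sqrt\mu)\big)^k$. ∎

## 4. Other orders

In this section the sweeps are exact, and only the seed run is perturbed. The perturbations are chosen within Definition 2.1.

**4.1. Uniqueness of the reverse order.** For fixed data, Theorem 3.1(a) gives $(r_0,p(A)s_0)=O(\varepsilon)$. No other order even guarantees convergence to zero.

THEOREM 4.1. *Fix an ordering of $0,\dots,m$ other than the reverse order. There are $A$, $s_0$, $r_{-1}$, $p\in\mathbb R_m[X]$, and $\omega>0$ with the following property. For every $\varepsilon>0$ there is an $\varepsilon$-run for which the sweep in this order gives $|(r_0,p(A)s_0)|=\omega$.*

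*Proof.* Some index $i$ is treated before $i+1$. Let $A_1$ be diagonal of order $i+1$, with distinct entries in $[1/2,1]$. Exact CG started from the vector of ones produces an $A_1$-orthonormal basis $u_0,\dots,u_i$. Choose an eigenvector $v$ of $A_1$, of unit $A_1$-norm, with $\langle v,u_i\rangle\ne0$. Let $\lambda$ be its eigenvalue.

Put $A=\operatorname{diag}(A_1,\lambda I_{m-i})$, and extend these vectors by zeros. Let $v_{i+1},\dots,v_m$ be an $A$-orthonormal basis of the second block. Continue the run with exact coefficients and

$$w_{i+1}=s_{i+1}=\tau_{i+1}(v+v_{i+1}),\qquad w_j=s_j=\tau_jv_j\quad(j>i+1).$$

For $j\ge i$ we have $s_j-\gamma_jAw_j=0$. Thus $\xi_j=s_{j+1}$ is proportional to $\tau_{j+1}$, and $\zeta_{j+1}=-\delta_{j+1}w_j$ is proportional to $\tau_{j+1}^2$. Choosing the positive numbers $\tau_j$ successively small enough gives an $\varepsilon$-run.

Take $g_{-1}=v_{i+1}$. The steps before index $i+1$ leave it unchanged, and $P_{i+1}$ maps it to $(v_{i+1}-v)/2$. All the remaining directions are conjugate to $u_i$. Hence $(r_0,u_i)=-\langle v,u_i\rangle/2$, and $u_i\in\mathcal K_i(A,s_0)$. ∎

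**4.2. Repeated forward sweeps.** The preceding run nearly breaks down. For the forward order this is unnecessary, and repetition helps very little.

THEOREM 4.2. *For every sufficiently small $\varepsilon$ there is a matrix $A$ of order $N\le C\log(1/\varepsilon)$ with a simple eigenvalue $1/6$, with eigenvector $v$, and with all other eigenvalues in $[5/24,1]$. It has an $\varepsilon$-run of length $N-1$, with every $\delta_j\ge1/36$, for which the following holds.*

*For each integer $1\le t\le\varepsilon^{-2}$ there are $m<N$ and $r_{-1}\neq0$ such that $t$ forward sweeps through $w_0,\dots,w_m$ leave*

$$|(r_0,x)|\ge\frac1{8\sqrt t}\,\|r_{-1}\|_{A^{-1}}\|x\|_A\qquad\text{for }x=s_0\text{ and }x=v .$$

*One reverse sweep makes both scalar products zero.*

The construction imitates the reappearance of a converged eigenvector in the Lanczos process. The early directions remove $v$, and the late ones contain an incomplete second copy of it. A sweep which ends with the late directions puts $v$ back.

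*Proof. The matrix.* Let $e_0,\dots,e_{3n+2}$ be the canonical basis of $\mathbb R^{3n+3}$, and put $l=2n+2$. Let $B$ be tridiagonal with off-diagonal entries $-1$ and diagonal entries $5/2$, except that $B_{00}=1/2$ and $B_{ll}=1$. Let $v$ and $v'$ be the unit vectors with entries

$$v_j\propto2^{-j}\quad(0\le j\le n),\qquad v'_j\propto2^{-|j-l|}\quad(n+2\le j\le3n+2),$$

and zeros elsewhere. The vectors $Bv$ and $Bv'$ vanish except next to the truncation points, and their norms are $O(2^{-n})$.

Put $\Pi=I-vv^*-v'v'^*$ and

$$J=(I+B)/6,\qquad J_0=(I+\Pi B\Pi)/6 .$$

Then $J-J_0=O(2^{-n})$. The matrix $B$ is a Toeplitz matrix with spectrum in $[1/2,9/2]$, minus a positive semidefinite matrix of rank two. By Weyl's inequalities, for large $n$, $J_0$ has the eigenvalue $1/6$ on $\operatorname{Span}(v,v')$ and all its other eigenvalues in $[5/24,1]$. Also $J$ is positive definite, with norm at most one.

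Let $A$ be the restriction of $J_0$ to the hyperplane $v'^*x=0$, equipped with the scalar product $(x,y)=x^*J_0^{-1}y$. In an orthonormal basis, $A$ is a symmetric matrix of order $N=3n+2$ with the stated spectrum. We keep the present coordinates, in which $\langle x,y\rangle=x^*y$.

*The run.* Apply exact CG to $J$ in the scalar product $x^*J^{-1}y$, starting from $\tilde s_0=e_0$. Each direction $\tilde w_j$ is a nonzero multiple of $e_j$, and $\tilde s_j\in\operatorname{Span}(e_{j-1},e_j)$. The squared off-diagonal entries of $J$ are $\delta_{j+1}/(\gamma_j\gamma_{j+1})=1/36$. Since $\gamma_j\ge1$, we have $\delta_{j+1}\ge1/36$.

Define

$$\Phi x=x+(v'^*x)(v-v'),\qquad s_j=\Phi\tilde s_j,\qquad w_j=\Phi\tilde w_j .$$

The map $\Phi$ takes values in the hyperplane and commutes with $J_0$. It preserves $x^*x$ and $x^*J_0^{-1}x$ whenever $v^*x=0$ or $v'^*x=0$. This applies to each $\tilde s_j$ and $\tilde w_j$, because the index $n+1$ separates the two supports.

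Keep the same coefficients $\gamma_j,\delta_j$. They satisfy their defining formulas with relative error $O(2^{-n})$. Moreover $\zeta_j=0$ and $\xi_j=\gamma_j\Phi(J_0-J)\tilde w_j$. We thus obtain an $\varepsilon$-run by taking the least $n$ with $C2^{-n}\le\varepsilon$, for a suitable $C\ge2$. In particular $\varepsilon^{-2}\le4^{n-1}$.

*The sweeps.* Let $m\ge n+2$. The vectors $u_j=\pm\Phi e_j$ are $A$-orthonormal within each of the groups $j\le n+1$ and $n+2\le j\le m$. If $Q_1,Q_2$ are the $A$-orthogonal projections onto their spans, then

$$G=(I-Q_2)(I-Q_1).$$

The first span is $\operatorname{Span}(e_0,\dots,e_{n+1})$, so $Gv=Gs_0=0$. This proves the assertion about the reverse sweep.

Put

$$\theta=\sum_{j\le m}v_j'^2,\qquad z=\sum_{j\le m}v_j'e_j-\theta v' .$$

Then $v'^*z=0$, $Q_1z=0$, and $\|z\|_A^2=\theta(1-\theta)$. For $j\ge n+2$ we have $\langle v,\Phi e_j\rangle=v_j'$ and $\langle s_0,\Phi e_j\rangle=v_0v_j'$. Hence $Q_2v=\theta v+z$ and $Q_2s_0=v_0Q_2v$. Applying $Q_2$ to the first relation gives $Q_2z=(1-\theta)Q_2v$. Therefore

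$$G^\dagger v=-z,\qquad G^\dagger s_0=-v_0z,\qquad G^\dagger z=\theta z. \tag{4.1}$$

Take $g_{-1}=z$. After $t$ forward sweeps the relative defect along $v$ is $\theta^{t-1/2}\sqrt{1-\theta}$. The defect along $s_0$ is $v_0\ge\sqrt3/2$ times this number.

Choose $0\le i<n$ with $4^{i-1}<t\le4^i$, and take $m=l+i$. Since $3/5\le v_l'^2\le2/3$, summing the geometric tail gives

$$\frac3{80t}\le1-\theta\le\frac2{9t}.$$

Thus $\theta^t\ge7/9$, and both defects are at least $\frac{\sqrt3}2\cdot\frac79\sqrt{3/(80t)}>1/(8\sqrt t)$. ∎

By (4.1), the reverse sweep alone need not annihilate an error lying in the Krylov subspace. This is why Algorithm 1 offers both sweeps.

## 5. Practical considerations

**5.1. Complexity and memory.** The reverse sweep costs $m+1$ dot products and $2m+2$ vector updates, with no matrix-vector product. It reads the vectors already saved in [6, Algorithm 5], in the opposite order. The extra work is $O(mN)$ per right-hand side, whereas full reorthogonalization of the seed run costs $O(m^2N)$. The sweep is not available to seed methods that discard their directions.

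Theorem 3.5 holds for every $r_{-1}$, so its factor is obtained again if we sweep and restart after $k=m-n$ iterations. When $n\le m/2$, the overhead averages $O(N)$ operations per iteration.

**5.2. Limitations.** We have not optimized the powers of $m$ and $\kappa$, and the bounds are not numerically informative for long runs with very ill-conditioned matrices. True residuals differ from updated ones by the usual gap [8].

Proposition 3.2 uses only self-adjointness, so it also applies to a preconditioned operator in the $A$-scalar product. We have not analyzed the rounding errors of a preconditioner.

Finally, we do not prove stability of the four-term recurrence of AugCG. Section 4 applies to its initial residual, while Theorem 3.5 concerns ordinary CG iterations after the sweeps.

## 6. A numerical example

The effect occurs in IEEE double precision with rounding to nearest, in a case small enough to follow by hand. Let $\tau=2^{-40}$ and, without rescaling,

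$$A=\operatorname{diag}(1,2,3),\qquad s_0=w_0=(1,\tau,\tau^2/2).$$

Each rounding below drops terms of relative size $O(\tau^2)$. The computed quantities are

| $j$ | $\gamma_{j-1}$ | $s_j$ | $\delta_j$ | $w_j$ |
|---|---|---|---|---|
| 1 | $1$ | $(0,-\tau,-\tau^2)$ | $\tau^2$ | $(\tau^2,-\tau,-\tau^2)$ |
| 2 | $1/2$ | $\frac{\tau^2}2(-1,0,1)$ | $\tau^2/2$ | $\frac{\tau^2}2(-1,-\tau,1)$ |

Thus $w_2$ is far from conjugate to $w_0$. Starting from $r_{-1}=(0,0,1)$, the two sweeps produce

| Order | First step | Second step | $r_0$ |
|---|---|---|---|
| Forward | $(-\tau^2/2,-\tau^3,1)$ | $(0,-\tau,1)$ | $(1/4,-\tau/2,1/4)$ |
| Reverse | $(1/4,\tau/2,1/4)$ | $(1/4,0,1/4)$ | $(0,-\tau/2,1/4)$ |

The forward sweep leaves $(r_0,s_0)\approx1/4$. The reverse sweep leaves $|(r_0,A^is_0)|<2^{-80}$ for $i=0,1,2$.

The third component survives both sweeps. It belongs to $\mathcal K_2(A,s_0)=\mathbb R^3$, but representing it requires a polynomial of size $2\tau^{-2}$. Hence the error in Theorem 3.1 cannot be bounded by a modest multiple of $\varepsilon\|p(A)s_0\|_A$.

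## 7. Conclusion

Once conjugacy is lost, the two properties of the initial projection belong to different orders of the sweep. Under (2.3), and up to the sensitivity term $E_\Delta(p)$, the forward order retains best approximation and the reverse order retains orthogonality. In the rounding error model, no other order guarantees orthogonality. Adding a reverse loop to the initialization of [6] therefore restores both properties without reorthogonalizing the seed run. Whether the four-term recurrence of AugCG admits an equally cheap repair remains open.
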